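# STRONG CHIP, NORMALITY, AND LINEAR REGULARITY FROM THE PROJECTION THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bakan, Deutsch, and Li characterized two properties of a finite collection of closed convex sets with nonempty intersection in a real Hilbert space. The strong conical hull intersection property (strong CHIP) at a common point is equivalent to the weak normal property of the feasible direction cones there. Linear regularity is equivalent to the uniform normal property, to a uniform positive lower bound for the normality constants of those cones, and to the CHIP together with a uniform version of Jameson's property (G). We give short proofs of these theorems, with the same constants. The only result quoted is the projection theorem. Neither weak compactness, the Hahn–Banach theorem, nor subdifferential calculus is needed.

## 1. INTRODUCTION

*In short, this note shows that the normality characterizations of the strong CHIP and of linear regularity in a Hilbert space can be proved by taking nearest points.*

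The CHIP and the strong CHIP come from work on constrained best approximation by Chui, Deutsch, and Ward [6] and by Deutsch, Li, and Ward [8]. Linear regularity comes from the analysis of projection algorithms by Bauschke and Borwein [2]. Jameson [9] established the duality between the normal property and property (G) for pairs of cones, and Bauschke, Borwein, and Li [3] related property (G) to linear regularity.

Bakan, Deutsch, and Li [1] extended normality to finite collections of convex sets. Their main results characterize the strong CHIP [1, Theorem 5.3] and linear regularity [1, Theorems 6.1 and 6.2]. Their proofs use a calculus of polars and inverse sums, weak compactness, several lemmas on closures, and a long lemma on localized estimates.

Closely related characterizations were obtained by Ng and Yang [12] in Banach spaces, and by Burke and Deng [4] through the theory of weak sharp minima. Extensions to infinite collections or nonconvex sets appear in [11, 14, 15, 16]. Of these, the work of Wei and He [14] is closest to [1], and it retains the inverse sums. The shortest earlier route that we know to the dual conditions identifies normals with subgradients of distance functions and then applies a sum or maximum rule for subdifferentials. Such rules rest in turn on a separation or compactness theorem.

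Our purpose is to prove the three theorems of [1] just mentioned without any of this machinery. Enlarge each feasible direction cone by $\varepsilon$, intersect, and take the polar. Weak normality says that these polars, as $\varepsilon$ varies, cover the normal cone of the intersection. Linear regularity says that a single $\varepsilon$ suffices to cover the unit normals at all points. It then remains to split a vector of the polar into normals to the individual sets. We read off the summands from the point of least norm in one convex subset of a product space.

The theorems are those of [1]; only the proofs are our contribution. Several of the ideas also have precedents:

- The product space is Pierra's device [13]. The point of least norm in the closed difference of two convex sets is the displacement vector of [2].
- Testing an error bound along a normal at the nearest point is a standard step; see [1, 3, 5].
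- A local form of the translation between inclusions and distance inequalities is in [10, Theorem 3.1].

We do not recover the Banach space extensions. We also bypass, rather than reprove, the dual normality theory for general convex sets in [1, Section 4].

Section 2 records the projection theorem and three elementary facts. Section 3 contains the splitting lemma. The strong CHIP is treated in Section 4 and linear regularity in Section 5.

We close this section with the notation. Let $H$ be a real Hilbert space with closed unit ball $B$. Convex cones contain $0$ and need not be closed. For $S\subset H$, let $\operatorname{con}(S)$ be the smallest convex cone containing $S$, let $d(z,S)$ be the distance from $z$ to $S$, and put
$$S^\circ=\{y\mid \langle y,s\rangle\le1\text{ for all }s\in S\},\qquad S^\ominus=\{y\mid \langle y,s\rangle\le0\text{ for all }s\in S\}.$$

**Throughout, $C_1,\dots,C_m$ are closed convex subsets of $H$ with nonempty intersection $C$.** We write
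$$f(z)=\max_{1\le i\le m}d(z,C_i).$$
For $x\in C$ and $\varepsilon>0$, the feasible direction cones, the normal cones, and the enlarged intersection are
$$K_i(x)=\operatorname{con}(C_i-x),\qquad K(x)=\operatorname{con}(C-x),$$
$$N_i(x)=K_i(x)^\ominus,\qquad N(x)=K(x)^\ominus,\qquad W_\varepsilon(x)=\bigcap_{i=1}^m\bigl(K_i(x)+\varepsilon B\bigr).$$
The argument $x$ is dropped when it is fixed.

## 2. PROPERTIES OF PROJECTIONS AND CONES

We use the following classical result [7, Chapters 3 and 4].

**Projection theorem.** *Let $S$ be a nonempty closed convex subset of a real Hilbert space. Every point $z$ has a unique nearest point $P_Sz$ in $S$, and*
$$\langle z-P_Sz,\ s-P_Sz\rangle\le0\quad\text{for all }s\in S.\tag{2.1}$$

The next lemma is well known. We include the proofs to show that nothing else is assumed.

**Lemma 2.1.**

1. *If $S\subset H$ is nonempty, closed, and convex, and $r\ge0$, then $S+rB=\{z\mid d(z,S)\le r\}$.*
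2. *If $K$ is a convex cone, then $K^{\ominus\ominus}=\overline K$.*
3. *If $x\in C$ and $k\in K_i(x)$, then $x+\eta k\in C_i$ for all small $\eta>0$. Consequently $K(x)=\bigcap_i K_i(x)$ and $\sum_iN_i(x)\subset N(x)$.*

*Proof.* (1) The distance to $S$ is attained.

(2) Clearly $\overline K\subset K^{\ominus\ominus}$. Let $z\in K^{\ominus\ominus}$, $p=P_{\overline K}z$, and $u=z-p$. Taking $s\in p+K$ in (2.1) gives $u\in K^\ominus$, and taking $s=0$ gives $\langle u,p\rangle\ge0$. Hence $\|u\|^2=\langle u,z\rangle-\langle u,p\rangle\le0$, so $z=p\in\overline K$.

(3) Write $k=t(c-x)$ with $t\ge0$ and $c\in C_i$. If $\eta t\le1$, then $x+\eta k$ lies on the segment from $x$ to $c$. For $k\in\bigcap_iK_i(x)$, one $\eta$ serves all $i$, so $k\in K(x)$. The remaining inclusions follow from $C\subset C_i$. $\square$

## 3. NORMAL PROPERTIES AND THEIR DUAL FORM

We first recall the notions introduced in [1].

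**Definition 3.1.** Let $A_1,\dots,A_m$ be convex subsets of $H$ with nonempty intersection $A$.

1. Their **normality constant** is
$$\lambda_N(A_1,\dots,A_m)=\sup\Bigl\{\varepsilon\ge0\ \Big|\ \bigcap_i(A_i+\varepsilon B)\subset A+B\Bigr\}.$$
2. They have the **weak normal property** if each $y\in H$ admits an $\varepsilon>0$ with $\bigcap_i(A_i+\varepsilon B)\subset A+\{y\}^\circ$.
3. They have the **uniform normal property** if there is an $\varepsilon>0$ with $\bigcap_i(A_i+\eta\varepsilon B)\subset A+\eta B$ for all $\eta>0$.

The following lemma replaces the duality theory of [1]. Its content is of the kind first found by Jameson [9]; the point here is the direct proof of part (2).

**Lemma 3.1.** *Let $K_1,\dots,K_m$ be convex cones in $H$, let $\varepsilon>0$, and put $W=\bigcap_i(K_i+\varepsilon B)$.*

1. *If $y_i\in K_i^\ominus$ and $\sum_i\|y_i\|\le1/\varepsilon$, then $\sum_iy_i\in W^\circ$.*
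2. *Every $y\in W^\circ$ is a sum $\sum_iy_i$ with $y_i\in K_i^\ominus$ and $\|y_i\|\le1/\varepsilon$.*

*Proof.* (1) If $h\in W$, then $h\in K_i+\varepsilon B$, so $\langle y_i,h\rangle\le\varepsilon\|y_i\|$. Sum over $i$.

(2) We may assume $y\ne0$. In the Hilbert space $H^m$, consider the nonempty convex set
$$E=\{(h-k_1,\dots,h-k_m)\mid \langle y,h\rangle>1,\ k_i\in K_i\}.$$
A point of $E$ of norm at most $\varepsilon$ would give an $h\in W$ with $\langle y,h\rangle>1$, contrary to $y\in W^\circ$. Hence $v=P_{\overline E}\,0$ satisfies $\|v\|\ge\varepsilon$.

Put $(w_1,\dots,w_m)=v/\|v\|^2$ and $w=\sum_iw_i$, so that $\|w_i\|\le1/\varepsilon$. By (2.1), $\langle v,e\rangle\ge\|v\|^2$ for all $e\in E$. That is,
$$\langle w,h\rangle\ge1+\sum_i\langle w_i,k_i\rangle\quad\text{whenever }\langle y,h\rangle>1\text{ and }k_i\in K_i.\tag{3.1}$$
Each $k_i$ can be multiplied by an arbitrarily large number, so $w_i\in K_i^\ominus$. Any vector orthogonal to $y$ can be added to $h$, so $w$ is orthogonal to all such vectors. Thus $w=cy$ for some real $c$. With all $k_i=0$, (3.1) now says that $ct\ge1$ for every $t>1$, so $c\ge1$. Take $y_i=w_i/c$. $\square$

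## 4. STRONG CHIP AND WEAK NORMALITY

**Definition 4.1.** The collection $\{C_1,\dots,C_m\}$ has the **CHIP** at $x\in C$ if $\overline{K(x)}=\bigcap_i\overline{K_i(x)}$. It has the **strong CHIP** at $x$ if $N(x)=\sum_iN_i(x)$.

*Remark 4.1.* We recall the standard fact that the CHIP holds at $x$ if and only if $\sum_iN_i$ is dense in $N$. Indeed, by Lemma 2.1(2), the dual cones of $\sum_iN_i$ and $N$ are $\bigcap_i\overline{K_i}$ and $\overline K$. By the same lemma, two convex cones have equal dual cones exactly when they have equal closures.

The first main result is [1, Theorem 5.3].

**Theorem 4.1.** *Let $x\in C$. Then $\{C_1,\dots,C_m\}$ has the strong CHIP at $x$ if and only if $\{K_1(x),\dots,K_m(x)\}$ has the weak normal property.*

*Proof.* Weak normality requires that, for each $y\in H$, the inclusion $W_\varepsilon\subset K+\{y\}^\circ$ hold for some $\varepsilon>0$.

If $y\notin N$, choose $k\in K$ with $\langle y,k\rangle>0$. For any $h\in H$, we have $h-tk\in\{y\}^\circ$ when $t$ is large. Hence $K+\{y\}^\circ=H$, and the inclusion is automatic.

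If $y\in N$, then $K+\{y\}^\circ=\{y\}^\circ$, and the inclusion means that $y\in W_\varepsilon^\circ$.

Thus weak normality is equivalent to $N\subset\bigcup_{\varepsilon>0}W_\varepsilon^\circ$. By Lemma 3.1 this union equals $\sum_iN_i$, which is always contained in $N$. $\square$

## 5. LINEAR REGULARITY AND NORMALITY

**Definition 5.1.** The collection $\{C_1,\dots,C_m\}$ is **linearly regular** if there is an $\varepsilon>0$ such that $\varepsilon\,d(z,C)\le f(z)$ for all $z\in H$.

We begin with the quantitative result. Its proof is one cycle of implications in which $\varepsilon$ never changes.

**Theorem 5.1.** *For any $\varepsilon>0$ and $\tau>0$, the following are equivalent:*

1. *$\varepsilon\,d(z,C)\le f(z)$ for all $z\in H$;*
2. *$\bigcap_i(C_i+\eta\varepsilon B)\subset C+\eta B$ for all $\eta>0$;*
3. *the inclusion in (2) holds for $0<\eta\le\tau$;*
4. *the inequality in (1) holds whenever $d(z,C)\le\varepsilon\tau$;*
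5. *$W_\varepsilon(x)\subset K(x)+B$ for all $x\in C$;*
6. *$N(x)\cap B\subset W_\varepsilon(x)^\circ$ for all $x\in C$.*

*Proof.* Note that $0<f(z)\le d(z,C)$ for $z\notin C$. By Lemma 2.1(1), the inclusion in (2) says that
$$f(z)\le\eta\varepsilon\ \Longrightarrow\ d(z,C)\le\eta.\tag{5.1}$$

(1) $\Rightarrow$ (2) $\Rightarrow$ (3) This is immediate from (5.1).

(3) $\Rightarrow$ (4) If $0<d(z,C)\le\varepsilon\tau$, apply (5.1) with $\eta=f(z)/\varepsilon\in(0,\tau]$.

(4) $\Rightarrow$ (5) Let $h\in W_\varepsilon(x)$, and choose $k_i\in K_i(x)$ with $\|h-k_i\|\le\varepsilon$. Take $\eta>0$ so small that $\eta\|h\|\le\varepsilon\tau$ and $x+\eta k_i\in C_i$ for all $i$. Then $z=x+\eta h$ satisfies $d(z,C)\le\varepsilon\tau$ and $f(z)\le\eta\varepsilon$. By (4), $z\in C+\eta B$. Therefore $h\in\eta^{-1}(C-x)+B\subset K(x)+B$.

(5) $\Rightarrow$ (6) If $y\in N(x)\cap B$, then $\langle y,\cdot\rangle\le1$ on $K(x)+B$.

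(6) $\Rightarrow$ (1) Let $z\notin C$ and $x=P_Cz$. By (2.1), $y=(z-x)/\|z-x\|$ belongs to $N(x)\cap B$. Since $z-x\in(C_i-x)+f(z)B$ for every $i$, the vector $h=\varepsilon(z-x)/f(z)$ belongs to $W_\varepsilon(x)$. Hence $\varepsilon\,d(z,C)/f(z)=\langle y,h\rangle\le1$. $\square$

The same result can be expressed through normality constants.

**Corollary 5.1.** *Statements (1)–(6) of Theorem 5.1 are also equivalent to each of the following:*

7. *$\lambda_N(\theta C_1,\dots,\theta C_m)\ge\varepsilon$ for all $\theta>0$;*
8. *$\lambda_N(\theta C_1,\dots,\theta C_m)\ge\varepsilon$ for all $\theta\ge1/\tau$;*
9. *$\lambda_N(K_1(x),\dots,K_m(x))\ge\varepsilon$ for all $x\in C$.*

*Proof.* Multiply the inclusion in (2) by $\theta=1/\eta$. Then (7), (8), and (9) say, respectively, that (2), (3), and (5) hold with every $\varepsilon'\in(0,\varepsilon)$ in place of $\varepsilon$. By Theorem 5.1, each of these means that (1) holds with every such $\varepsilon'$, which is the same as (1). $\square$

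With $\gamma=1/\varepsilon$, statements (1), (7), (8), (9), and (4) are exactly the five statements of [1, Theorem 6.1]. The last main result is [1, Theorem 6.2].

**Theorem 5.2.** *The following are equivalent:*

1. *$\{C_1,\dots,C_m\}$ is linearly regular;*
2. *$\{C_1,\dots,C_m\}$ has the uniform normal property;*
3. *there are $\varepsilon,\tau>0$ with $\bigcap_i(C_i+\eta\varepsilon B)\subset C+\eta B$ for $0<\eta\le\tau$;*
4. *there is an $\varepsilon>0$ with $\bigcap_i(K_i(x)+\varepsilon B)\subset K(x)+B$ for all $x\in C$;*
5. *the CHIP holds at every $x\in C$, and the normal cones have property (G) uniformly, that is, for some $\kappa>0$,*
$$B\cap\sum_iN_i(x)\subset\sum_i\bigl(N_i(x)\cap\kappa^{-1}B\bigr)\quad\text{for all }x\in C.\tag{5.2}$$

*Proof.* By Theorem 5.1, each of (1)–(4) is equivalent to the existence of an $\varepsilon>0$ such that
$$N(x)\cap B\subset W_\varepsilon(x)^\circ\quad\text{for all }x\in C.\tag{5.3}$$

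Suppose that (5.3) holds. Lemma 3.1(2) gives $N\cap B\subset\sum_i(N_i\cap\varepsilon^{-1}B)$ at every $x\in C$. This yields (5.2) with $\kappa=\varepsilon$. It also yields the strong CHIP, and hence the CHIP by Remark 4.1.

Conversely, suppose that (5) holds, and put $\varepsilon=\kappa/m$. By (5.2) and Lemma 3.1(1), the closed set $W_\varepsilon^\circ$ contains $B\cap\sum_iN_i$. By Remark 4.1, the cone $\sum_iN_i$ is dense in $N$, so $B\cap\sum_iN_i$ is dense in $B\cap N$. This proves (5.3). $\square$

*Remark 5.1.* (a) The proof shows that the CHIP may be replaced by the strong CHIP in Theorem 5.2(5).

(b) The characterization of bounded linear regularity in [1, Theorem 6.3] follows in the same way. Let $U$ be an open ball centered at a point $x_0\in C$. Theorem 5.1 remains true if $z$ is restricted to $U$, $x$ is restricted to $C\cap U$, and the left side of the inclusion in (2) is intersected with $U$. Only two additions to the proof are needed. In (4) $\Rightarrow$ (5), take $\eta$ small enough that also $x+\eta h\in U$. In (6) $\Rightarrow$ (1), note that (2.1) gives $\|P_Cz-x_0\|\le\|z-x_0\|$, so $P_Cz\in U$. The passage between (5.2) and (5.3) is pointwise in $x$. Since every bounded set lies in some such $U$, the result follows by letting $U$ vary.

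## REFERENCES

[1] A. Bakan, F. Deutsch, and W. Li, Strong CHIP, normality, and linear regularity of convex sets, *Trans. Amer. Math. Soc.*, **357** (2005), 3831–3863.

[2] H. Bauschke and J. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, *Set-Valued Anal.*, **1** (1993), 185–212.

[3] H. Bauschke, J. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Program.*, **86** (1999), 135–160.

[4] J. V. Burke and S. Deng, Weak sharp minima revisited, part II: application to linear regularity and error bounds, *Math. Program.*, **104** (2005), 235–261.

[5] J. V. Burke and M. C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.*, **31** (1993), 1340–1359.

[6] C. Chui, F. Deutsch, and J. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.*, **6** (1990), 35–64.

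[7] F. Deutsch, *Best Approximation in Inner Product Spaces*, Springer, New York, 2001.

[8] F. Deutsch, W. Li, and J. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory*, **90** (1997), 385–414.

[9] G. Jameson, The duality of pairs of wedges, *Proc. London Math. Soc.*, **24** (1972), 531–547.

[10] A. Y. Kruger and N. H. Thao, Quantitative characterizations of regularity properties of collections of sets, *J. Optim. Theory Appl.*, **164** (2015), 41–67.

[11] C. Li, K. F. Ng, and T. K. Pong, The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces, *SIAM J. Optim.*, **18** (2007), 643–665.

[12] K. F. Ng and W. H. Yang, Regularities and their relations to error bounds, *Math. Program.*, **99** (2004), 521–538.

[13] G. Pierra, Decomposition through formalization in a product space, *Math. Program.*, **28** (1984), 96–115.

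[14] Z. Wei and Q. He, Normal property, Jamenson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces, arXiv:1308.2520.

[15] Z. Wei, M. Théra, and J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408.

[16] X. Y. Zheng and K. F. Ng, Linear regularity for a collection of subsmooth sets in Banach spaces, *SIAM J. Optim.*, **19** (2008), 62–76.
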